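\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}

\title{Subpolynomial-time updating of smooth nonlinear elliptic problems after bounded local perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical factorizations of linear integral operators can be updated cheaply after a local change of coefficients. In a nonlinear equation the same change alters the Jacobian at every point. We show that fast updating is nevertheless possible. We consider systems $a(u)+Kg(u)=0$ on $N$ points of polynomial spread in any fixed dimension. We assume that $K$ is bounded with a smooth far field, that the pointwise laws $a$ and $g$ are uniformly Lipschitz and analytic, and that the Jacobian is uniformly invertible and is coercive apart from a few coarse modes. Under any sequence of single-point changes whose accumulated size at each point stays bounded, we maintain access to every entry of the solution, to accuracy $\eps$, in $\exp(O(\sqrt{\lambda\log\lambda}))$ amortized arithmetic operations per change or query, where $\lambda=\log(N/\eps)$. For laws with $k\ge2$ bounded derivatives the cost is $(N/\eps)^{O(1/k)}$. The results apply to strongly monotone quasilinear difference equations with arbitrary microstructure. Under the strong exponential time hypothesis, the exponent $O(1/k)$ has the best possible order for this class of systems, and the analytic bound cannot be improved to $\exp(o(\sqrt\lambda))$.
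\end{abstract}

\section{Introduction}

Many models of heterogeneous media lead to a nonlinear integral equation
\begin{align}
a(x,u(x))+\int_\Omega\kappa(x,y)\,g(y,u(y))\,dy=0,\qquad x\in\Omega\subset\R^d.
\end{align}
Here $\kappa$ comes from the Green's function of a homogeneous reference medium, while $a$ and $g$ describe the material and the sources. Weakly singular kernels correspond to semilinear elliptic equations. Strongly singular kernels correspond to quasilinear ones, such as nonlinear conduction in a composite \cite{MS}.

Discretization on points $x_1,\dots,x_N$, with $q$ unknowns per point, gives
\begin{align}\label{eq:F}
F(u)\equiv a(u)+Kg(u)=0,\qquad a(u)_i=a_i(u_i),\quad g(u)_i=g_i(u_i).
\end{align}
The matrix $K$ is dense, with blocks $K_{ij}\in\R^{q\times q}$. We call the pair of maps $a_i,g_i:\R^q\to\R^q$ the \emph{law} at $x_i$.

When the laws are affine, a hierarchical factorization of \eqref{eq:F} can be repaired after a local change by visiting a few boxes on each level of a tree \cite{MDHY}. This works because most blocks of the matrix stay the same. When the laws are nonlinear, a local change moves the solution everywhere, by amounts that decay only algebraically. The linearization then changes in every box.

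\subsection{Problem statement}

We scale the points to lie in $[0,n)^d$, $n\ge2$, at mutual distance at least $1$. Thus $N\le n^d$, with equality for a full grid. Distances between points use the maximum norm. Vectors carry the Euclidean norm and matrices the operator norm.

Each point has a convex set of admissible laws. An \emph{update} replaces the law at one point by another admissible law. Updates arrive one at a time and produce systems $F^{(0)},F^{(1)},\dots$ with solutions $u^{(0)},u^{(1)},\dots$. A \emph{query} asks for one block $u_i^{(t)}$ of the current solution with error at most $\eps\le1/2$. We count arithmetic operations, comparisons, square roots, and evaluations of a law or of an entry of $K$.

Our assumptions involve given numbers $A\ge2$ and $M\ge1$ and an integer $k\ge2$.
\begin{itemize}
\item[(A1)] \emph{Smooth far field.} We have $\|K\|\le A$. Let $B$ be an axis-parallel cube of side $s\ge1$ with $\operatorname{dist}(x_j,B)\ge As$, and let $m\ge1$. Then each entry of $K_{ij}$ and of $K_{ji}$, as a function of $x_i\in B$, is within $n^Ae^{-m/A}$ of a polynomial of degree less than $m$ in each variable.
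\item[(A2)] \emph{Smooth laws.} Admissible laws are $C^k$. They satisfy $\|a_i(0)\|,\|g_i(0)\|\le A$, and $\|D^ja_i\|,\|D^jg_i\|\le A^jj!$ on $\R^q$ for $1\le j\le k$.
\item[(A3)] \emph{Stability.} For all admissible laws and all $u$, we have $\|F'(u)^{-1}\|\le A$. Also, $\langle F'(u)v,v\rangle\ge\|v\|^2/A$ whenever $v$ is orthogonal to the sampled $\R^q$-valued polynomials of degree less than $A$.
\item[(A4)] \emph{Bounded perturbations.} For all $i,t,t'$, the laws at $x_i$ at times $t$ and $t'$ differ by at most $M$ when evaluated at $u_i^{(t)}$.
\end{itemize}
We call the laws \emph{analytic} if (A2) holds for every $k$ with the same $A$. We make the following observations.
\begin{itemize}
\item By Taylor's theorem, the far-field condition in (A1) holds for samples of any kernel whose derivatives of order $\alpha$ in either variable are at most $n^CC^{|\alpha|}\alpha!\,|x-y|^{-|\alpha|}$.
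\item No relation is assumed between the laws at different points, and the nonlinearity need not be small.
\item Assumption (A4) holds if the laws used at each point differ by uniformly bounded functions. It also holds for arbitrary admissible changes of material, provided that the solution stays bounded at the points that are ever modified.
\end{itemize}

\subsection{Background}

Minden, Damle, Ho, and Ying \cite{MDHY} update skeletonization-based factorizations of linear operators in $O(\log^4N)$ operations per modified leaf, under an assumption on the growth of ranks. Related methods for locally modified geometries appear in \cite{ZG,RD}, and exact updating of general matrix inverses is studied in \cite{BNS}. All of these concern linear systems. Used inside Newton's method, they would receive $N$ modified coefficients at every iteration.

Brandt \cite[\S4.8]{Brandt} describes heuristically how multigrid can update a solution after a local change of data. For monotone nonlinear equations, Liu, Chung, and Zhang \cite{LCZ} use an indicator to skip the recomputation of multiscale basis functions during an iteration. Adaptive wavelet methods \cite{CDD} solve a single nonlinear variational problem at a cost proportional to the size of the output. We know of no earlier method that provably maintains the solution of \eqref{eq:F}, to accuracy $N^{-C}$ for an arbitrary constant $C$, at a cost per update that is sublinear in $N$.

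Several of our ingredients are known. We compress $K$ with the piecewise polynomial spaces of \cite{ABCR,BCR}. The elimination of fine scales is a Lyapunov--Schmidt reduction, which was applied recursively to nonlinear ordinary differential equations in \cite{BBG}. Exponential localization of fine-scale problems underlies \cite{MP,HMP}, and we prove it through an iteration, as in \cite{KY}. Replacing local nonlinear solution maps by surrogates is used computationally, for example in \cite{LMSC}. Refreshing a coordinate only after it has moved, with an analysis over dyadic time intervals, is familiar from interior point methods \cite{CLS,Dong}.

\subsection{Contribution}

Put $\lambda=\lceil\log(n/\eps)\rceil$. Under (A1)--(A4), we give a deterministic algorithm that performs initialization and any $t$ updates and queries in $O((N+t)T)$ operations, where
\begin{align}\label{eq:T}
T=M^2\,(n/\eps)^{\gamma/k}\,\lambda^{\gamma k}
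\end{align}
and $\gamma$ depends only on $d$ (Theorem \ref{th:main}). For analytic laws this gives $T=M^2\exp(O(\sqrt{\lambda\log\lambda}))$. If $M$ is bounded and $n$ and $1/\eps$ are polynomial in $N$, an update therefore costs $N^{o(1)}$. Errors do not accumulate over time, and nothing is assumed about the ranks of Schur complements.

The method replaces the Schur complement stored at a box by a nonlinear map of $\lambda^{O(1)}$ variables. We show that the derivatives of this map are bounded in the Euclidean norm independently of the size of the box. A polynomial of degree less than $k$ therefore represents it to very high accuracy on a ball that is only moderately small. The polynomial absorbs the small changes that distant updates cause in the box. It is recomputed only when a nearby law changes or the local solution has moved appreciably, and an orthogonality argument shows that the latter is rare.

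Section \ref{sec:ex} verifies (A1) and (A3) for strongly monotone quasilinear difference equations and for monotone Hammerstein equations. Section \ref{sec:lower} gives lower bounds under the strong exponential time hypothesis (SETH). For the class (A1)--(A4), the exponent $\gamma/k$ has the right order, and the analytic bound is sharp up to the factor $\sqrt{\log\lambda}$ in the exponent. The poly-logarithmic cost familiar from linear problems is unattainable even for a fixed matrix built from the Hilbert transform and a shift.

\section{Preliminaries}

The letters $c$ and $C$ denote positive constants that depend only on $A,d,q$. Exponents written as $O(1)$ or $O(k)$ have constants that depend only on $d$. By decreasing $\eps$, we may assume that $\lambda$ exceeds any given constant. We may also assume that $k^2\log\lambda\le\lambda$, since otherwise decreasing $k$ to $\lfloor\sqrt{\lambda/\log\lambda}\rfloor$ only changes $\gamma$ in \eqref{eq:T}. A quantity is \emph{negligible} if it is at most $e^{-c\lambda^2}$. It remains so after multiplication by $e^{C\lambda}$.

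Hadamard's theorem \cite[\S5.3]{OR} states that a $C^1$ map of Euclidean space whose Jacobian has a uniformly bounded inverse is a bijection. By (A3), $F$ thus has an $A$-Lipschitz inverse, and its unique zero has norm at most $C\sqrt N$. In particular, we may assume that $M\le C\sqrt N$.

\subsection{Boxes and polynomial spaces}

Let $R=\max(4,\lceil n^{1/k}\rceil)$. For $0\le\ell\le k$, the boxes on level $\ell$ are the half-open grid cubes of side $R^{k-\ell}$ that contain a point. Level $0$ is the root, and each leaf contains one point. Two boxes on the same level are \emph{neighbors} if their distance is less than $A$ times their side. The \emph{patch} $\Omega_B$ is the union of the boxes on the level of $B$ whose integer coordinates differ from those of $B$ by at most $\lambda^2$. We write $v|_\Omega$ for the vector equal to $v$ on $\Omega$ and to zero elsewhere.

Let $V_B$ consist of the $\R^q$-valued polynomials of degree less than $\lambda^2$ in each variable, sampled at the points of $B$ and extended by zero. Its dimension is $\lambda^{O(1)}$. We represent its elements in an orthonormal basis and write $P_B$ for the orthogonal projection onto it. Summing over the boxes on level $\ell$ gives a space $V_\ell$ with projection $P_\ell$, and $V_0\subset\dots\subset V_k=\R^{qN}$. Set
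\[
Q_\ell=I-P_\ell,\qquad W_\ell=P_{\ell+1}-P_\ell.
\]

\subsection{Compression of the kernel}

\begin{lemma}\label{lem:K}
There is a matrix $\tilde K$, with $\|K-\tilde K\|$ negligible, such that for every $\ell$ the matrices $Q_\ell\tilde K$ and $\tilde KQ_\ell$ couple only neighboring boxes on level $\ell$. The bases, the root block $P_0\tilde KP_0$, and the blocks $P_B\tilde KP_{B'}$ for boxes with neighboring parents can be computed in $N(R\lambda)^{O(1)}$ operations.
\end{lemma}

\begin{proof}
For each box, a strong rank-revealing QR factorization \cite{GE} of the basis selects a set $\mathcal S_B$ of $\dim V_B$ coordinates. It also gives a matrix $T_B$, with entries at most $2$ in modulus, that recovers each element of $V_B$ from these coordinates. Whenever $B$ and $B'$ are not neighbors but their parents are, replace $K(B,B')$ by $T_BK(\mathcal S_B,\mathcal S_{B'})T_{B'}^T$. These blocks are disjoint, and the total error is negligible by (A1) with $m=\lambda^2$.

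Any two non-neighboring boxes on level $\ell$ lie within one replaced block. Their interaction is therefore polynomial in both variables, and $Q_\ell$ annihilates it from either side. The projected blocks for neighbors are assembled from those of their children, starting with the entries of $K$ at the leaves.
\end{proof}

Replacing $K$ by $\tilde K$ changes every solution negligibly. It preserves the bound on $\|K\|$ and the inequalities in (A3) and (A4) up to a factor of $2$. Until the end of Section \ref{sec:upd} we write $K$ for $\tilde K$.

\subsection{Interpolation}

\begin{lemma}\label{lem:int}
Let $f$ be a vector-valued function on the ball $\|h\|\le r$ in $\R^\nu$. There is a linear interpolation rule with at most $(\nu+1)^k$ nodes in the ball that reproduces polynomials of total degree less than $k$. On the ball, the interpolant has norm at most $(4k(\nu+1))^k$ times the largest norm of $f$ at a node.
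\end{lemma}

\begin{proof}
Use the nodes $r\alpha/k$, for multi-indices with $|\alpha|<k$, and Newton's formula $\sum_{|\alpha|<k}\binom{kh/r}{\alpha}\Delta^\alpha f(0)$. The forward difference $\Delta^\alpha$ has coefficients of total modulus $2^{|\alpha|}$, and the binomial factor has modulus at most $(2k)^{|\alpha|}$.
\end{proof}

\subsection{The solution path}\label{sec:path}

We treat initialization as $N$ additional updates. We start from the laws $a_i-a_i(0)$ and $g_i-g_i(0)$, for which the solution is zero, and restore the constants one point at a time. This does not affect (A2) or (A3). From now on, time includes these updates. For real $\tau\in[t,t+1]$ we interpolate the laws linearly and write $u^{(\tau)}$ for the solution.

\begin{lemma}\label{lem:path}
$\|u^{(\tau')}-u^{(\tau)}\|\le CM\min\big(|\tau'-\tau|,\,|\tau'-\tau|^{1/2}\big)$.
\end{lemma}

\begin{proof}
Between integer times $t$ and $t'$, at most $|t'-t|$ laws change. If both times follow the initialization, (A4) gives $\|F^{(t')}(u^{(t)})\|\le CM|t'-t|^{1/2}$. If both belong to it, (A2) gives the same bound. Since $F^{(t')}$ has a Lipschitz inverse, the claim follows for integer times.

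On $[t,t+1]$ we have $F^{(\tau)}=F^{(t)}+(\tau-t)H$, where $H$ is $C$-Lipschitz and $\|H(u^{(t)})\|\le CM$. Hence $\|u^{(\tau)}-u^{(t)}\|\le CM$, and so $\|H(u^{(\tau)})\|\le CM$. Since $F^{(\tau')}(u^{(\tau)})=(\tau'-\tau)H(u^{(\tau)})$, the path is $CM$-Lipschitz on this interval. The triangle inequality completes the proof.
\end{proof}

\section{Factorization algorithm}

In this section the laws are fixed and $u$ is the solution. Every vector to which we apply one of the maps below will have norm at most $C\sqrt N$.

\subsection{Nonlinear skeletonization}

For $z\in V_\ell$, let $U_\ell(z)$ be the vector $v$ with
\begin{align}\label{eq:U}
P_\ell v=z,\qquad Q_\ell F(v)=0.
\end{align}
By (A3), $Q_\ell F$ is Lipschitz and strongly monotone on the affine space $\{P_\ell v=z\}$. Hence, for a small constant $\theta>0$, the map
\begin{align}\label{eq:rich}
\mathcal R(v)=v-\theta Q_\ell F(v)
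\end{align}
is a contraction of this space with ratio $1-c$. Thus $U_\ell(z)$ exists and is unique, and $\|U_\ell(0)\|\le C\sqrt N$. If $U_\ell(z)=z+w$ and $U_\ell(z')=z'+w'$, then
\begin{align*}
c\|w-w'\|^2&\le\langle F(z+w)-F(z+w'),w-w'\rangle\\
&=\langle F(z'+w')-F(z+w'),w-w'\rangle.
\end{align*}
So $U_\ell$ is $C$-Lipschitz, uniformly in $\ell$.

With $v=U_\ell(z)$, define the reduced laws and the reduced system by
\begin{align*}
a^\ell(z)&=P_\ell\big[a(v)+KQ_\ell g(v)\big],\qquad g^\ell(z)=P_\ell g(v),\\
F_\ell(z)&=F(v)=a^\ell(z)+P_\ell Kg^\ell(z).
\end{align*}
These maps are $C$-Lipschitz. The solution satisfies $u=U_\ell(P_\ell u)$ and $F_\ell(P_\ell u)=0$.

\begin{definition}
For a box $B$ on level $\ell$, let
\[
O_B(v)=\Big(P_B\big[a(v)+KQ_\ell g(v)\big],\ P_Bg(v),\ (P_{\ell+1}v)|_B\Big),
\]
omitting the third component for leaves. The response of $B$ is the map $\Psi_B(z)=O_B(U_\ell(z))$.
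\end{definition}

The first two components of $\Psi_B$ are the blocks of $a^\ell$ and $g^\ell$ on $B$. The third gives the coefficients on the children of $B$. The response of a leaf is its law. By Lemma \ref{lem:K}, $O_B(v)$ involves $v$ and the laws only on the neighbors of $B$.

Consecutive levels are related as follows. Since $Q_\ell=Q_{\ell+1}+W_\ell$, for $y\in V_{\ell+1}$ we have
\begin{align}\label{eq:nest}
O_B(U_{\ell+1}(y))=\Big(P_B\big[a^{\ell+1}(y)+KW_\ell g^{\ell+1}(y)\big],\ P_Bg^{\ell+1}(y),\ y|_B\Big).
\end{align}
Next, let $P_\ell y=P_\ell y'$, and put $v=U_{\ell+1}(y)$ and $v'=U_{\ell+1}(y')$. Then $v-v'$ is orthogonal to $V_\ell$, while $F(v)-F(v')$ lies in $V_{\ell+1}$. Therefore
\begin{align}\label{eq:mono}
\langle F_{\ell+1}(y)-F_{\ell+1}(y'),y-y'\rangle=\langle F(v)-F(v'),v-v'\rangle\ge c\|y-y'\|^2.
\end{align}

\subsection{Locality and smoothness}

\begin{lemma}\label{lem:loc}
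Let $B$ be on level $\ell$, let $\|v\|\le C\sqrt N$, and suppose that $Q_\ell F(v)$ vanishes on $\Omega_B$. Then $O_B(v)$ differs negligibly from a quantity determined by $(P_\ell v)|_{\Omega_B}$ and the laws in $\Omega_B$. In particular,
\begin{align}\label{eq:loc}
\|\Psi_B(z)-\Psi_B(z')\|\le C\|(z-z')|_{\Omega_B}\|+e^{-c\lambda^2}
\end{align}
for $\|z\|,\|z'\|\le C\sqrt N$, even if the two responses are formed with different laws outside $\Omega_B$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:K}, the value of \eqref{eq:rich} on a box depends only on the argument and the laws on its neighbors. Choose $j\ge c\lambda^2$ so that every chain of $j+1$ steps between neighbors, starting at $B$, stays in $\Omega_B$. Since $\mathcal R(v)=v$ on $\Omega_B$, induction shows that $\mathcal R^j(v)=v$ on the neighbors of $B$. On these boxes, $\mathcal R^j(P_\ell v)$ is determined by the stated data. Moreover,
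\[
\|\mathcal R^j(v)-\mathcal R^j(P_\ell v)\|\le(1-c)^j\|v\|,
\]
and $O_B$ is $C$-Lipschitz. This proves the first claim. For \eqref{eq:loc}, use it to replace $z$ and $z'$ by their restrictions to $\Omega_B$ and to make the laws agree, and then apply the Lipschitz bound.
\end{proof}

The constant in the next lemma does not depend on the number of points in the box. The reason is that the Euclidean norm, in which the problem is stable, dominates the maximum norm, in which the nonlinearity is controlled.

\begin{lemma}\label{lem:smooth}
For all $z,h\in V_\ell$ and $1\le j\le k$,
\[
\Big\|\frac{d^j}{ds^j}\Psi_B(z+sh)\Big\|\le C^jj!\,\|h\|^j.
\]
Hence $\Psi_B(z+h)$ is within $(C\|h\|)^k$ of its Taylor polynomial of degree $k-1$ at $z$.
\end{lemma}

\begin{proof}
The map $U_\ell$ is $C^k$ by the implicit function theorem. It suffices to treat $s=0$. Put $v=U_\ell(z)$, and replace each law by its Taylor polynomial of degree $k$ at $v_i$. This leaves the derivatives of $\Psi_B$ at $z$ unchanged up to order $k$. For complex $e$ we can now write
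\[
F(v+e)=F(v)+F'(v)e+E(e).
\]
The derivatives of $a$ and $g$ are block diagonal. By (A2), for $\|e\|\le c$,
\[
\|E'(e)\|\le C\max_i\sum_{p\ge2}p(2A)^p\|e_i\|^{p-1}\le C\|e\|.
\]
For $e=h+w$ with $w=Q_\ell w$, the system \eqref{eq:U} at $z+h$ reads
\[
w=-\big(Q_\ell F'(v)Q_\ell\big)^{-1}Q_\ell\big[F'(v)h+E(h+w)\big].
\]
The inverse is taken on the range of $Q_\ell$ and has norm at most $C$. For complex $h$ in a ball of sufficiently small constant radius, the right side is a contraction of a fixed small ball in $w$. Its fixed point is a uniform limit of holomorphic functions of $h$. Thus $\Psi_B(z+h)-\Psi_B(z)$ is holomorphic and bounded by $C$ on that ball. Cauchy's estimate gives the derivative bound. The last claim is Taylor's theorem for the original laws.
\end{proof}

\subsection{Polynomial models}

Let $\Theta=(R\lambda^k)^{\gamma_0}$, where $\gamma_0$ is large and depends only on $d$. This number bounds the box counts, interpolation constants, and factors $\lambda^{O(k)}$ that arise below, none of which depends on $\gamma_0$. With $\rho=\eps^{2/k}\Theta^{-12}$, define radii, tolerances, and error bounds by
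\begin{align}\label{eq:par}
\rho_\ell=\lambda^{\ell-k}\rho,\qquad
\eta_\ell=\lambda^{(d+1)\ell}\,\Theta^{-3}\rho,\qquad
\delta_\ell=\Theta^{3(k-\ell)}\rho^k.
\end{align}
Since $k\ge2$, we have $\delta_0\le\eps\,\Theta^{12-9k}\rho\le\eps\,\Theta^{-6}\rho$. Thus
\begin{align}\label{eq:rel}
\Theta\eta_k\le\rho_0,\qquad \delta_0\le\eps\,\Theta^{-3}\eta_0.
\end{align}
Also, $k^2\log\lambda\le\lambda$ gives $\delta_k\ge e^{-C\lambda}$. Negligible quantities are therefore much smaller than every $\delta_\ell$.

Each box stores a \emph{reference} $\bar z_B\in V_B$, which is a rough approximation of $P_Bu$. We write $\bar z_\ell$ for the sum of the references on level $\ell$. Each non-leaf box also stores a \emph{model} $\pi_B$. This is a vector polynomial of degree less than $k$ in the $\lambda^{O(1)}$ coordinates of $z|_{\Omega_B}$. We call the model \emph{valid} if
\begin{align}\label{eq:valid}
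\|\pi_B(z)-\Psi_B(z)\|\le\delta_\ell
\end{align}
for all $z\in V_\ell$ that are supported in $\Omega_B$ and lie within $\rho_\ell$ of $\bar z_\ell|_{\Omega_B}$. For a leaf we use the law itself, which is always valid.

\begin{lemma}\label{lem:build}
Let $B$ be on level $\ell<k$. Suppose that all models on level $\ell+1$ are valid, and that $\|\bar z_{B'}-P_{B'}u\|\le2\eta_k$ for all boxes $B'$. Then a model of $B$ can be computed in $\Theta^{O(1)}$ operations. It is valid for as long as the laws and the level-$\ell$ references in $\Omega_B$ are unchanged.
\end{lemma}

\begin{proof}
Write $\Omega=\Omega_B$ and $\bar y=\bar z_{\ell+1}$. We first evaluate $\Psi_B(z)$ for one $z$ in the ball of \eqref{eq:valid}. Consider
\begin{align*}
\mathcal Y&=\{y\in V_{\ell+1}:\ y=\bar y\text{ outside }\Omega,\ (P_\ell y)|_\Omega=z\},\\
G(y)&=\big(W_\ell F_{\ell+1}(y)\big)\big|_\Omega=\big(W_\ell a^{\ell+1}(y)+W_\ell Kg^{\ell+1}(y)\big)\big|_\Omega.
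\end{align*}
By \eqref{eq:mono}, the map $y\mapsto y-\theta G(y)$ is a contraction of $\mathcal Y$ with ratio $1-c$ for a small constant $\theta$. Let $\hat y$ be its fixed point.

The vector $v=U_{\ell+1}(\hat y)$ satisfies $Q_\ell F(v)=0$ on $\Omega$ and $(P_\ell v)|_\Omega=z$. So does $U_\ell(z)$. By Lemma \ref{lem:loc}, formula \eqref{eq:nest} at $\hat y$ therefore gives $\Psi_B(z)$ up to a negligible error.

We next show that $\hat y$ is close to $\bar y$. By Lemma \ref{lem:K}, $G(y)$ is a bounded linear function of the responses of at most $C(R\lambda^2)^d$ boxes on level $\ell+1$. Since $G(P_{\ell+1}u)=0$, applying \eqref{eq:loc} to these boxes gives $\|G(\bar y)\|\le\Theta\eta_k\le\rho_\ell$. The point
\[
y^0=\bar y+z-(P_\ell\bar y)|_\Omega
\]
lies in $\mathcal Y$. Comparing both $\bar z_\ell$ and $P_\ell\bar y$ with $P_\ell u$ on $\Omega$ gives $\|y^0-\bar y\|\le\rho_\ell+\Theta\eta_k\le2\rho_\ell$. As $G$ is $C$-Lipschitz, we get $\|G(y^0)\|\le C\rho_\ell$, and hence $\|\hat y-y^0\|\le C\rho_\ell$.

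Run $\lambda^2$ steps of the contraction from $y^0$, using the models on level $\ell+1$ in place of the responses. While $\|y-\bar y\|\le\rho_{\ell+1}$, validity and \eqref{eq:loc} show that each step makes an error of at most $\xi=C(R\lambda^2)^d\delta_{\ell+1}\le\rho_\ell$. By induction,
\[
\|y^j-\hat y\|\le(1-c)^jC\rho_\ell+C\xi,\qquad
\|y^j-\bar y\|\le C\rho_\ell\le\rho_{\ell+1}.
\]
Inserting the last iterate and the models in \eqref{eq:nest} gives $\Psi_B(z)$ to within $\Theta\delta_{\ell+1}$. Only $(R\lambda)^{O(1)}$ boxes are read.

Finally, do this at the nodes of Lemma \ref{lem:int} and interpolate. By Lemma \ref{lem:smooth}, on the ball $\Psi_B$ is within $(C\rho_\ell)^k\le\rho^k\le\delta_{\ell+1}$ of a polynomial of degree less than $k$. The interpolant therefore has error at most $3\Theta^2\delta_{\ell+1}\le\delta_\ell/2$. By \eqref{eq:loc}, any number of later changes to laws outside $\Omega_B$ alter $\Psi_B(z)$ by a negligible amount in total.
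\end{proof}

At time zero we have $u=0$. We set all references to zero and build all models from the leaves upward, in $N\Theta^{O(1)}$ operations.

\section{Updating algorithm}\label{sec:upd}

We divide each update into $J=\lceil CM/\eta_0\rceil$ equal steps along the path of Section \ref{sec:path}. By Lemma \ref{lem:path}, the solution moves by at most $\eta_0$ in one step. Between steps we maintain the following invariant:
\begin{itemize}
\item[(I)] All models are valid. Every box $B$ on level $\ell$ satisfies $\|\bar z_B-P_Bu\|\le\eta_\ell$, and the root satisfies $\|\bar z_0-P_0u\|\le C\delta_0$.
\end{itemize}

\subsection{Propagation rules}

A step that modifies the law at $x_i$ proceeds as follows.
\begin{enumerate}
\item Mark every non-leaf box $B$ with $x_i\in\Omega_B$. Rebuild the models of the marked boxes from the finest level upward.
\item Solve $F_0(z)=0$ using the root model, and reset the root reference to the result.
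\item For $\ell=0,\dots,k-1$ and each marked box $B$ on level $\ell$, evaluate $\pi_B(\bar z_\ell|_{\Omega_B})$. Its third component gives a \emph{prediction} $\hat z_{B'}$ for each child $B'$. If $\|\hat z_{B'}-\bar z_{B'}\|>\eta_{\ell+1}/2$, reset $\bar z_{B'}$ to $\hat z_{B'}$ and mark every non-leaf box on level $\ell+1$ whose patch contains $B'$.
\item Rebuild the models of all marked boxes, from the finest level upward, about the new references.
\end{enumerate}
Marks can thus spread downward into parts of the domain far from $x_i$. A reset does not invalidate any coarser model, because responses do not depend on references.

\begin{lemma}\label{lem:step}
A step preserves {\rm(I)} and costs $\Theta^{O(1)}(1+p)$ operations, where $p$ is its number of resets. Between consecutive resets of a non-root box $B$, the vector $P_Bu$ moves by more than $\eta_0/4$. Here time zero counts as a reset.
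\end{lemma}

\begin{proof}
Let $u$ be the new solution. Each old reference on level $\ell$ is within $2\eta_\ell$ of $P_Bu$. Hence Lemma \ref{lem:build} applies in stage 1, after which all models are valid for the new laws and the old references.

For stage 2, the identities $F_0=F\circ U_0$ and $P_0U_0(z)=z$ give $\|F_0'(z)^{-1}\|\le C$. Lemma \ref{lem:smooth} gives $\|F_0''\|\le C$. The root model provides an approximation $\tilde F_0$ with error at most $C\delta_0$. Let $H$ be its matrix of difference quotients at $\bar z_0$, with increment $\eta_0$. Within distance $4\eta_0$ of $\bar z_0$,
\[
\|H-F_0'(z)\|\le\lambda^{O(1)}(\eta_0+\delta_0/\eta_0)\le1/\Theta.
\]
Starting at $\bar z_0$, each iteration $z\leftarrow z-H^{-1}\tilde F_0(z)$ therefore halves the distance to $P_0u$, up to an additive error $C\delta_0$, and stays in this ball. After $\lambda^2$ iterations the distance is at most $C\delta_0\le\eta_0$.

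For stage 3, assume inductively that the new references on level $\ell$ have error at most $\eta_\ell$. On a patch, they differ from the old references by at most $C\lambda^d\eta_\ell\le\rho_\ell$. Each model is thus evaluated where it is accurate to within $\delta_\ell$.

Let $B$ be any box on level $\ell$, marked or not, and let $\hat z_{B'}$ be the most recent prediction for a child $B'$. If $B$ has never been marked, use the prediction $0$, which was exact at time zero. Neither the laws nor the level-$\ell$ references in $\Omega_B$ have changed since that prediction was made. The third component of $\Psi_B(P_\ell u)$ is $(P_{\ell+1}u)|_B$, so \eqref{eq:loc} gives
\begin{align}\label{eq:pred}
\|\hat z_{B'}-P_{B'}u\|\le2\delta_\ell+C\lambda^d\eta_\ell\le\eta_{\ell+1}/8.
\end{align}
The reference of $B'$ is within $\eta_{\ell+1}/2$ of its most recent prediction, so its error is at most $\eta_{\ell+1}$. This completes the induction. Lemma \ref{lem:build} now applies in stage 4 and restores (I).

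Each reset marks $\lambda^{O(1)}$ boxes, and so does stage 1. This gives the cost. Finally, the values assigned at consecutive resets of $B'$ differ by more than $\eta_{\ell+1}/2$. By \eqref{eq:pred}, the corresponding values of $P_{B'}u$ differ by more than $\eta_{\ell+1}/4$.
\end{proof}

\subsection{Answering queries}

\begin{lemma}\label{lem:query}
Under {\rm(I)}, a query can be answered in $\Theta^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Starting with the root reference, we approximate $P_Bu$ on each level for the boxes whose coordinates are within $2\lambda^2$ of those of the box containing $x_i$. Since $R\ge4$, the parent of such a box is within $\lambda^2$ of the box containing $x_i$ on its own level. Its whole patch has therefore been treated. We evaluate its model at the computed values and take the third component.

Let $e_\ell$ be the largest error on level $\ell$. As long as $e_\ell\le\eta_\ell$, the arguments lie in the balls of \eqref{eq:valid}, and \eqref{eq:loc} gives $e_{\ell+1}\le2\delta_\ell+C\lambda^de_\ell$. Since $e_0\le C\delta_0$, induction and \eqref{eq:rel} give $e_\ell\le\lambda^{(d+1)(\ell+1)}\delta_0\le\eps\eta_0$. At the leaf, $P_Bu$ is $u_i$. The additional error from Lemma \ref{lem:K} is negligible.
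\end{proof}

\subsection{Complexity of updating}

It remains to count resets. The boxes on one level see mutually orthogonal parts of the solution, and $t$ updates move the solution by only $O(M\sqrt t)$. The number of boxes that move appreciably is therefore proportional to $t$.

\begin{lemma}\label{lem:count}
In the first $t\ge N$ updates, the number of resets on any non-root level is at most $CtM^2\lambda^3/\eta_0^2$.
\end{lemma}

\begin{proof}
Measure time in steps, and associate with each reset the interval since the previous reset of the same box. A box has at most $t/N$ such intervals of length greater than $NJ$. These account for at most $t$ resets on the level.

Every other interval is a union of at most $C\lambda$ dyadic intervals of length at most $NJ$, because $\log(NJ)\le C\lambda$. By Lemma \ref{lem:step}, $P_Bu$ changes by at least $c\eta_0/\lambda$ across one of them. Charge the reset to the pair formed by $B$ and this dyadic interval. No pair is charged twice.

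Across an interval of $2^j$ steps, the squared norm of the change in $u$ is at most $CM^22^j/J$, by Lemma \ref{lem:path}. The projections $P_B$ on one level are mutually orthogonal. Hence at most $CM^22^j\lambda^2/(J\eta_0^2)$ boxes are charged together with this interval. There are at most $tJ/2^j$ dyadic intervals of this length, and at most $C\lambda$ values of $j$.
\end{proof}

\begin{theorem}[Complexity of updating]\label{th:main}
Assume {\rm(A1)--(A4)}. There is a deterministic algorithm that answers every query with error at most $\eps$. It performs initialization and any $t$ updates and queries in at most
\[
C(N+t)\,M^2\,(n/\eps)^{\gamma/k}\,\lambda^{\gamma k}
\]
operations, where $\gamma$ depends only on $d$ and $C$ only on $A,d,q$. For analytic laws, the number of operations is at most
\[
C(N+t)\,M^2\exp\big(O(\sqrt{\lambda\log\lambda})\big).
\]
\end{theorem}

\begin{proof}
Correctness follows from Lemmas \ref{lem:step} and \ref{lem:query}. Including initialization, there are at most $(N+t)J$ steps. By Lemmas \ref{lem:step} and \ref{lem:count}, the total cost is at most $(N+t)M^2\eta_0^{-2}\Theta^{O(1)}$. Now substitute $\eta_0^{-1}=\eps^{-2/k}\Theta^{15}$ and $R\le4n^{1/k}$. For analytic laws take $k=\lfloor\sqrt{\lambda/\log\lambda}\rfloor$.
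\end{proof}

Since $\gamma$ does not depend on $A$, the cost per update is also $M^2(n/\eps)^{o(1)}$ for $C^\infty$ laws whose derivatives of each positive order are uniformly bounded.

Design objectives can be maintained in the same way. The root model gives $P_0g(u)$, and hence the mean of the $g_i(u_i)$, to within $\eps$. To obtain $N^{-1}\sum_i\phi_i(u_i)$ for functions $\phi_i$ satisfying (A2), append $\phi_i$ to $g_i$ as an extra component on which $K$ is zero and $a$ is the identity.

\section{Examples}\label{sec:ex}

We now verify (A1) and (A3) for two standard problems. In both, the constant $A$ of Theorem \ref{th:main} may be larger than the one assumed for the data, but it is independent of the mesh.

\subsection{Example 1: quasilinear equations with arbitrary microstructure}

Let $v$ be a function on $\{0,\dots,n\}^d$ that vanishes on the boundary. For $x\in X=\{0,\dots,n-1\}^d$, let $\nabla_nv(x)$ be $n$ times the vector of forward differences. At the interior points we impose
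\begin{align}\label{eq:pde}
\nabla_n^TS(\nabla_nv)+b(v)=0,
\end{align}
with pointwise laws $S_x:\R^d\to\R^d$ and $b_x:\R\to\R$. This discretizes $-\operatorname{div}S(x,\nabla v)+b(x,v)=0$ on the unit cube.

\begin{corollary}
Suppose that $S_x$ and $b_x$ satisfy the bounds in {\rm(A2)}, that $\langle S_x'\xi,\xi\rangle\ge\|\xi\|^2/A$, and that $b_x'\ge0$. Suppose also that the updates satisfy {\rm(A4)} with $u=(\nabla_nv,v)$. Then the point values of $v$ and $\nabla_nv$ can be maintained at the cost in Theorem \ref{th:main}.
\end{corollary}

\begin{proof}
Put $\mathcal Dv=(\nabla_nv,v)$ and $\sigma=(S,b)$. Let $K=\mathcal D(\mathcal D^T\mathcal D)^{-1}\mathcal D^T$ be the orthogonal projection onto the range of $\mathcal D$. Following \cite{MS}, consider
\[
F(u)=u+K\big(\theta\sigma(u)-u\big),\qquad\theta=1/(2A^3).
\]
Its zeros are exactly the vectors $u=\mathcal Dv$ for which $v$ solves \eqref{eq:pde}. The laws described in the statement form a convex set.

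For (A3), write $h=h_1+h_2$ with $h_1=Kh$. The discrete Poincar\'e inequality $\|v\|\le\|\nabla_nv\|$ gives $\langle\sigma'h_1,h_1\rangle\ge\|h_1\|^2/(2A)$. Therefore
\[
\langle F'h,h\rangle\ge\|h_2\|^2+\frac{\theta}{2A}\|h_1\|^2-\theta A\|h_1\|\|h_2\|
\ge\frac12\|h_2\|^2+\frac{\theta}{4A}\|h_1\|^2.
\]

For (A1), note that $\mathcal D^T\mathcal D=I-n^2\Delta$, where $\Delta$ is the lattice Laplacian. By odd reflection, its Green's function is a signed sum of $2^d$ translates of the $2n$-periodic Green's function. After one fast Fourier transform, each entry of $K$ is thus available in constant time.

Fix a column of the symmetric matrix $K$, belonging to a point $y$, and fix one of its components. By the reflection formula, this component extends to a function $f$ on $\Z^d$ with $|f|\le Cn^2$. It satisfies $(I-n^2\Delta)f=0$ at distance greater than $2$ from the reflected and translated images of $y$. No image is closer than $y$ to a point of $X$. Multiplying $f$ by $\cos(\omega x_{d+1})$, where $2-2\cos\omega=n^{-2}$, gives a function on $\Z^{d+1}$ that is discrete harmonic over the same region.

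A function that is discrete harmonic in a ball of radius $r$ has first differences at the center at most $C_d/r$ times its maximum modulus \cite[Theorem 6.3.8]{LL}. Let $B$ have side $s$ and distance at least $A's$ from $y$, with $A'$ large. For $m\le ds$, apply the estimate $m$ times with radius proportional to $A's/m$. This bounds the differences of $f$ of order $m$ on $B\cap X$ by $Cn^2(C_dm/(A's))^m$.

Write the shift from the lowest corner $x^0$ of $B\cap X$ to a point $x$ as a product of at most $ds$ factors $I+\nabla_j$, where $\nabla_j$ is an unscaled forward difference. Expand the product, and stop expanding a term once it contains $m$ differences. The terms with fewer differences sum to the polynomial $\sum_{|\alpha|<m}\binom{x-x^0}{\alpha}\nabla^\alpha f(x^0)$. At most $(eds/m)^m$ other terms remain, and none if $m>ds$. Their sum is at most $Cn^2(edC_d/A')^m$. This proves (A1) for large $A'$.
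\end{proof}

\subsection{Example 2: monotone Hammerstein equations}

Let $\mathcal K$ be a symmetric positive semidefinite integral operator on $L^2([0,1]^d)$. Assume that its kernel satisfies
\[
|\partial_x^\alpha\kappa(x,y)|\le A^{|\alpha|+1}\alpha!\,|x-y|^{-\beta-|\alpha|}
\]
for some $0\le\beta<d$. The Coulomb kernel in three dimensions is an example. Let $K$ be the Galerkin matrix of $\mathcal K$ in the orthonormal basis of piecewise constants on $n^d$ equal cells, and consider $u+Kg(u)=f$.

\begin{corollary}
Suppose that $|f_i|\le A$, that the $g_i$ are nondecreasing and satisfy {\rm(A2)}, and that the updates of $f_i$ and $g_i$ satisfy {\rm(A4)}. Then Theorem \ref{th:main} applies, with constants depending also on $\mathcal K$.
\end{corollary}

\begin{proof}
Cell averages of $\kappa$ inherit its derivative bounds away from the diagonal, which gives (A1). The Jacobian is $I+KE$, where $E$ is diagonal and $0\preceq E\preceq AI$. Its inverse
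\[
I-KE^{1/2}\big(I+E^{1/2}KE^{1/2}\big)^{-1}E^{1/2}
\]
has norm at most $1+A\|\mathcal K\|$.

Since $\mathcal K$ is compact, there is an $m_0$ such that $\|\mathcal Kv\|\le\|v\|/(2A)$ whenever $v$ is orthogonal to the polynomials of degree less than $m_0$. The cell averages of a polynomial are samples of a polynomial of the same degree. So a vector orthogonal to such samples represents such a function $v$, and then $\langle(I+KE)v,v\rangle\ge\|v\|^2/2$. This proves (A3).
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm has \emph{cost} $T$ if initialization and $t$ updates and queries take time $O((N+t)T)$ on a word RAM. For integer points, passing from Theorem \ref{th:main} to this model costs a factor $\lambda^{O(1)}$. Indeed, the polynomial bases can be orthogonalized in rational arithmetic, and every later computation tolerates negligible errors.

SETH implies that there is a constant $c_0$ with the following property \cite{IPZ,W}. Given two lists of $Z=2^h$ vectors in $\{0,1\}^D$, where $D=\lceil c_0h\rceil$, one cannot decide in time $O(Z^{3/2})$ whether some $x$ in the first list is orthogonal to some $y$ in the second. We store the first list in the laws and present the second through updates, as is usual for dynamic problems \cite{AV}.

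\begin{theorem}[Lower bounds]\label{th:lower}
Assume SETH. There are constants $A$ and $c>0$ such that the following costs are unattainable under {\rm(A1)--(A4)}, even for $d=1$, $q\le4$, and $M=1$:
\begin{itemize}
\item[\rm(a)] $(n/\eps)^{c/k}$, for any fixed $k\ge2$;
\item[\rm(b)] $\exp(c\sqrt\lambda)$, for analytic laws;
\item[\rm(c)] $\exp(c\lambda^{1/3})$, for analytic laws on equispaced points with a fixed matrix $K$ built from the discrete Hilbert transform and the shift.
\end{itemize}
\end{theorem}

\begin{proof}
Each construction is a system $u=Kg(u)$ with $\|K\|\operatorname{Lip}(g)\le1/2$, so (A3) holds. It has $Zh^{O(1)}$ points, and its laws can be evaluated in time polynomial in $h$ and the number of digits. A vector $y$ is entered by at most $D$ updates, each of which changes a constant within $[0,1]$. One output entry is then zero if no $x$ is orthogonal to $y$, and is at least $3\eps$ otherwise. A cost of $O(Z^{1/3})$ would therefore contradict SETH.

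(a) Use $N=Z+1$ equispaced points with unknowns $(v,p)$. Let $K$ replace each component by its mean. Write $\langle y\rangle$ for the integer with binary digits $y$, and put $\tau=2^{-D}/N$. At the first point let $g=(2^{-D}\langle y\rangle,0)$, so that $v=\tau\langle y\rangle$ everywhere. At the point assigned to $x$, let
\[
g=\Big(0,\ \beta\tau^k\sum_{y'\perp x}\chi\big(v/\tau-\langle y'\rangle\big)\Big),\qquad\chi(s)=\max(0,1-4s^2)^{k+1}.
\]
At most one term is nonzero, and it is found by rounding $v/\tau$. For a small $\beta=\beta(k)>0$, all derivatives of order up to $k$ are at most $1/2$. The output $p$ is either zero or at least $\beta\tau^k/N$. Thus $n/\eps=Z^{O(k)}$, which proves (a).

(b) Take a complete binary tree whose leaves are the vectors $x$. Give a node at height $j$ an interval of length $5^{j+1}D$. The first and last fifths belong to its children, and the node has $D$ consecutive integer points in the middle fifth. Thus $Z\le n\le Z^{O(1)}$.

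The unknowns are $(v,p)$, and every nonzero entry of $K$ equals $\theta=1/8$. In the $v$ component, point $j$ of a node receives from point $j$ of its parent. In the $p$ component, point $j+1$ of a leaf receives from point $j$, and the last point of an inner node receives from the last points of its children. Hence $\|K\|\le1/4$.

To check (A1), let $A>25$ and let $B$ be an interval at distance at least $A|B|$ from a given point. If $B$ contains a point linked to the given one, it is too short to cross the empty fifths around that point. It then contains at most $D$ points, and interpolation is exact for $m\ge D$. For $m<D$ the zero polynomial suffices, once $A^2\log n\ge D$.

At point $j$ of the root let $g=(1-y_j,p)$, and at the other inner nodes let $g=(v,p)$. Then $v=\theta^h(1-y_j)$ at point $j$ of every leaf. At that point of the leaf $x$, let $g=(0,\phi_j\psi_j)$, where
\begin{align}\label{eq:gate}
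\phi_j=\begin{cases}1,&j=1,\\ \sin p,&j>1,\end{cases}\qquad
\psi_j=\begin{cases}1,&x_j=0,\\ \sin v,&x_j=1.\end{cases}
\end{align}
These laws are analytic and $2$-Lipschitz. The value $\phi_D\psi_D$ is zero unless $x\perp y$, in which case it is at least $(\theta^{h+1}/4)^D$. At the last point of the root, $p$ equals $\theta^h$ times the sum of these values. We can therefore take $\lambda=O(h^2)$, which proves (b).

(c) Use unknowns $(v,w,p,o)$ at consecutive integers. Let $K=\theta\operatorname{diag}(H,S,S,H)$ with $\theta=1/20$, where $H_{ij}=1/(i-j)$, $H_{ii}=0$, and $(Sw)_{i+1}=w_i$. Hilbert's inequality gives $\|H\|\le\pi$, and (A1) holds. The $v$ component of $g$ is $1-y_j$ at the first $D$ points and zero elsewhere. Components of $g$ not specified below are zero.

Give each $x$ a run of $D$ groups, each of $D+1$ points. On the first $D$ points of a group, $v$ equals $\theta$ times a Cauchy matrix applied to $(1-y_j)_j$. By the Cauchy inversion formula, the inverse of this matrix has entries at most $N^{2D}$ in modulus. Let the $w$ component of $g$ be $\alpha_1v$ at the first point of the group and $\alpha_iv+w$ at points $i=2,\dots,D$. At the last point we then have $w=\sum_i\theta^{D+1-i}\alpha_iv_i$. For a common $\tau=N^{-O(D)}$, we can choose $|\alpha_i|\le1$ so that this equals $\tau(1-y_j)$ in group $j$.

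At the last point of group $j$, let the $p$ component of $g$ be $\phi_j\psi_j$ from \eqref{eq:gate}, with $w$ in place of $v$. At all other points let it be $p$. At the end of each run, let the $o$ component of $g$ be $\phi_D\psi_D$. These laws are analytic and $3$-Lipschitz. At one further point on the right, $o$ is zero if no $x$ is orthogonal to $y$. Otherwise it is at least $\theta N^{-1}(\theta^{D+1}\tau/4)^D$. We can therefore take $\lambda=O(h^3)$, which proves (c).
\end{proof}

\section{Conclusions}

Fast updating does not require linearity. For stable systems with a smooth far field and smooth laws, a bounded local perturbation can be absorbed in subpolynomial amortized time, although it changes the linearization everywhere. Under SETH, the smoothness of the laws governs the cost: finitely many derivatives give a power of $n/\eps$, and analyticity gives $\exp(\lambda^{1/2+o(1)})$.

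The result is asymptotic. We have not optimized the parameters, and we make no claim that the algorithm is competitive at practical sizes. The constants depend on the stability bound $A$, so high frequency, unbounded contrast, and bifurcations are not covered. The factor $M^2$ can be large if material is changed at a point where the field concentrates.

Two questions remain. The first is whether the amortized bound can be made to hold for every individual update. The second concerns the exponent for classical kernels. The matrix in Theorem \ref{th:lower}(b) uses the factor $n^A$ permitted in (A1), and for the Hilbert kernel our bounds leave a gap between $\lambda^{1/3}$ and $\lambda^{1/2+o(1)}$.

\end{document}
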